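# Exact Debiasing from $d+1$ Positives per User When Preferences Have Dimension $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit feedback contains a few positives per user and no labeled negatives. For listwise losses, existing corrections for false negatives either leave a bias or need as many positives as the loss has negatives. We show that the dimension of the preferences determines how many positives are needed. We assume that each user has a fixed set of liked items, and that positives are drawn independently from a common item distribution restricted to that set.

Among populations whose liked sets have VC dimension at most $d$, where $d\ge2$, the law of $d+1$ positives determines the entire distribution of liked sets. The set family, the class priors and the item distribution may all be unknown. If the priors are bounded below, a number of users linear in the catalog size achieves any fixed accuracy.

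When the priors are known and bounded away from 0 and 1, we also construct an explicit correction of every bounded loss with $N$ true negatives, using $d+1$ positives and unlabeled items. Its mean always bounds the supervised loss from above, and equals it when auxiliary $d$-dimensional item embeddings realize the preferences. These embeddings can therefore be learned together with the recommender. The correction has range of order $N^{d+1}$, which is optimal for these two properties. With only $d$ positives per user, both recovery and consistent learning can fail.

## I. Introduction

Collaborative filtering models are commonly trained by contrasting items that a user likes with items that the user does not like [1]. Implicit feedback records only the first kind. Negatives are therefore sampled from unlabeled items, some of which the user would like, and the training objective differs from the fully supervised one.

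Loss correction addresses this problem with extra positives. The debiased contrastive loss (DCL) [2] and the debiased pairwise loss (DPL) of Liu, Luo and Wang [3] come with error bounds of order $N^{-1/2}+M^{-1/2}$, for $N$ unlabeled items and $M$ extra positives. Adding users does not reduce this error. An exact correction for $N$ negatives is known, but it needs $N$ positives and has exponentially large coefficients [2]. Liu et al. attribute the difficulty to the $2^N$ possible labelings of $N$ unlabeled items.

Collaborative filtering, however, presumes that preferences are low-dimensional. In dimension $d$, only $O(N^d)$ labelings occur. The learner does not know which ones, because the item embeddings are unknown and no negative label is ever observed. We ask whether short positive histories can nevertheless replace full supervision, and prove that they can.

- **Exact correction (Theorems 1 and 2).** Suppose that preferences come from an unknown $d$-dimensional matrix factorization, and that class priors are known and bounded away from 0 and 1. Then $d+1$ positives from each of $n$ users, together with unlabeled items, suffice to minimize any bounded listwise loss over a finite model class with excess risk $O(n^{-1/2})$. The same holds for the supervised target of DPL with bounded scores.
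- **Recovery without priors (Theorems 3 and 4).** Suppose only that the liked sets have VC dimension at most $d$, with $d\ge2$, and mass bounded below. Then $d+1$ positives per user recover the population of preferences in Wasserstein distance. The number of users is linear in the catalog size. If the item distribution is known, this takes polynomial time for fixed dimension, mass bound and accuracy.
- **Lower bounds (Theorem 5).** The number $d+1$, the order $N^{d+1}$ of the range, and the linear number of users for recovery cannot be improved.

The constants grow at least exponentially with $d$. The results describe what implicit feedback determines, and we report no experiments.

## II. Preliminaries

### A. Notation

Let $\mathcal I$ be a catalog of $I$ items. Unlabeled items are drawn from a distribution $p$ with full support. A user is a nonempty set $S\subseteq\mathcal I$ of liked items, with class prior and class conditional distributions
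$$\tau_S=p(S),\qquad p_S^+=p(\cdot\mid S),\qquad p_S^-=p(\cdot\mid \mathcal I\setminus S).$$
We use $p_S^-$ only when $\tau_S<1$. For $x\in\mathcal I^K$, let $y_S(x)=(\mathbf 1[x_j\in S])_{j\le K}$ be the vector of true labels.

A *population* $\pi$ is a distribution over users. We observe $n$ independent users, and for each of them $k$ independent draws from $p_S^+$. The positives of one user have law
$$P_k=\mathbb E_{S\sim\pi}(p_S^+)^{\otimes k}.$$
Throughout, $d\ge1$ and $m=d+1$. We write $\binom K{\le d}=\sum_{j\le d}\binom Kj$, and TV for total variation distance.

The *dimension* of $\pi$ is the VC dimension of its support. This is the largest number of items on which all labelings occur. An *item table* $B$ gives each item an embedding $b_i\in\mathbb R^d$ and a bias $\beta_i\in\mathbb R$. It realizes the sets
$$\mathcal C_B=\big\{\{i:\langle a,b_i\rangle+\beta_i>0\}:a\in\mathbb R^d\big\}.$$
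A population is *$d$-factorizable* if it is supported on some $\mathcal C_B$. It then has dimension at most $d$, since $d+1$ affine functions on $\mathbb R^d$ cannot take all sign patterns.

### B. Supervised objectives

A listwise loss $\ell_g\in[0,1]$ evaluates a recommender $g$ on $H\ge1$ positives and $N\ge1$ true negatives. Its supervised value is
$$L_g(S)=\mathbb E\,\ell_g(x_1^+,\dots,x_H^+;x_1^-,\dots,x_N^-),\qquad L_g(\pi)=\mathbb E_{S\sim\pi}L_g(S),\tag{1}$$
where $x_j^+\sim p_S^+$ and $x_j^-\sim p_S^-$ are independent. After scaling, this covers BPR, InfoNCE and hardest-negative losses with bounded scores. Some of the positives may serve as the history from which $g$ builds a user representation. The recommender need not have dimension $d$, and $H$ may exceed $m$.

The supervised target of DPL [3] is
$$L_g^{\rm dpl}(S)=-\mathbb E_{x^+}\log\mathbb E_{x^-}h_g(x^+,x^-),\qquad h_g(x^+,x^-)=\sigma\big(g(x^+)-g(x^-)\big),\tag{2}$$
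where $\sigma$ is the sigmoid. If $g$ uses a history, the outer expectation includes it.

### C. Standard facts

We use the following published results.

**(F1)** A class $\mathcal Y\subseteq\{0,1\}^K$ of VC dimension at most $d$ has at most $\binom K{\le d}$ members [4].

**(F2)** Such a class contains at most $d|\mathcal Y|$ unordered pairs that differ in exactly one coordinate [5].

**(F3)** Let $\pi$ have dimension at most $d$, and let $0<\eta\le1/2$. The catalog can be split into at most $\eta^{-c(d)}$ groups such that $\pi(\mathbf 1_S(x)\ne\mathbf 1_S(x'))\le\eta$ whenever $x,x'$ share a group. This is the packing bound of [6] applied to the dual class, whose VC dimension is below $2^{d+1}$ [7].

**(F4)** Suppose that a family of sets has at most $(k+1)^D$ traces on any $k$ items. For $K$ independent draws, the expected largest gap between empirical and true mass is at most $C_D\sqrt{\log(K+1)/K}$ [8].

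**(F5)** Given $J$ candidate distributions and $n$ samples, the minimum distance estimate has expected TV error at most three times that of the best candidate, plus $C\sqrt{\log(2J)/n}$ [8].

## III. Proposed Method

In this section each $\tau_S$ is known and lies in $[\tau_0,1-\tau_0]$ for some $\tau_0>0$. A known common prior, as in [2], [3], is a special case.

### A. Sampling bias

We first express (1) through the labels of unlabeled items. Put
$$K=\max\{m,\lceil2(H+N)/\tau_0\rceil\}.$$
For $x\in\mathcal I^K$ and $y\in\{0,1\}^K$, let $f_x(y)$ be $\ell_g$ evaluated on the first $H$ items labeled 1 and the first $N$ items labeled 0. Set $f_x(y)=0$ if there are too few of either kind. Conditioning on the labels gives
$$\mathbb E_{x\sim p^{\otimes K}}f_x(y_S(x))=\kappa(\tau_S)L_g(S),\qquad \kappa(\tau)=\Pr\big(H\le{\rm Bin}(K,\tau)\le K-N\big).\tag{3}$$
The expected time to collect $H$ positives and then $N$ negatives is at most $(H+N)/\tau_0$. Markov's inequality therefore gives $\kappa(\tau_S)\ge1/2$.

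Since $\mathbf 1_S\,p=\tau_Sp_S^+$, a factor $y_j$ inside an expectation can be removed by replacing $x_j$ with a positive and multiplying by $\tau_S$. With $m$ positives we can thus estimate any polynomial of degree $m$ in the labels. The obstacle is that $f_x$ may have degree $K$.

### B. Bias correction

Fix a table $B$ and a list $x$. Consider the affine scores $s_j(a)=\langle a,b_{x_j}\rangle+\beta_{x_j}$ and the labelings $y(a)=(\mathbf 1[s_j(a)>0])_{j\le K}$. Call the scores *generic* if two conditions hold.

1. Any $d$ of the gradients $\nabla s_j$ are linearly independent.
2. For each $T\subseteq[K]$ with $|T|\le d$, the point $z_T$ of least norm in $\{a:s_j(a)=0\text{ for all }j\in T\}$ satisfies $s_j(z_T)\ne0$ for all $j\notin T$.

Any scores can be made generic without losing a labeling. Choose one witness $a$ for each labeling, and lower all biases slightly so that the witnesses have strict signs. Small perturbations now preserve these labelings. Perturb the gradients to obtain the first condition. The second then fails only on finitely many hyperplanes in the space of biases.

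We fix such a perturbation for each $(B,x)$ and keep the notation $s_j$ and $y(a)$. Let $\mathcal Y=\{y(a):a\in\mathbb R^d\}$. To each $T\subseteq[K]$ with $|T|\le m$ we attach a pattern $v_T\in\{0,1\}^T$ and a weight $\omega_T$.

*Sets of size at most $d$.* Write $z_T=\sum_{j\in T}\lambda_j^T\nabla s_j$ and put $v_{T,j}=\mathbf 1[\lambda_j^T>0]$. For a function $f$ on $\{0,1\}^K$, define
$$\Delta_Tf=\sum_{u\in\{0,1\}^T}(-1)^{\|u-v_T\|_1}f\big(u,\;y(z_T)_{[K]\setminus T}\big),\tag{4}$$
and set $\omega_T=\Delta_Tf_x$. The point $z_T$ is a virtual user who is indifferent to the items in $T$. It supplies labels for all the other items.

*Sets of size $d+1$.* By genericity, there is a unique combination $\sum_{j\in T}\lambda_j^Ts_j$ that is identically $-1$. Put $v_{T,j}=\mathbf 1[\lambda_j^T>0]$ and $\omega_T=2^d$. No user vector produces this pattern, since it would make the combination nonnegative.

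With $\psi_T(y)=\mathbf 1[y_T=v_T]$, define the polynomial
$$Q_x(y)=\sum_{|T|\le m}\omega_T\,\psi_T(y).\tag{5}$$
We will show that the terms with $|T|\le d$ reproduce $f_x$ on $\mathcal Y$. The remaining terms penalize labelings that the table cannot realize.

Expand $\psi_T(y)=\sum_{A\subseteq T}e_{T,A}\prod_{j\in A}y_j$, where $e_{T,A}\in\{0,\pm1\}$. Both $\omega_T$ and $e_{T,A}$ are functions of the list. Draw $x\sim p^{\otimes K}$, and let $x^A$ be $x$ with the positions in $A$ overwritten by the user's first $|A|$ positives. The corrected loss is
$$\widehat L_{g,B}=\frac1{\kappa(\tau_S)}\sum_{|T|\le m}\ \sum_{A\subseteq T}\tau_S^{|A|}\,\omega_T(x^A)\,e_{T,A}(x^A).\tag{6}$$

### C. Implementation

Training minimizes the average of (6) jointly over the recommender $g$ and the auxiliary table $B$. The outer sum in (6) may be replaced by one uniformly chosen term multiplied by $\binom K{\le m}$. This preserves the mean and the range bound below.

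**Complexity.** Given the perturbed scores, one sampled term takes at most $2^{d+1}$ linear solves of size $O(d)$ and $4^d$ evaluations of the loss. We do not claim that the joint minimization is efficient.

## IV. Theoretical Analysis

### A. Exactness of the corrected loss

The first lemma is an interpolation formula. It is an arrangement form of the polytope decomposition of Agapito and Godinho [9], and we give a direct proof.

**Lemma 1.** *For generic scores, $|\mathcal Y|=\binom K{\le d}$, and every function $f$ satisfies*
$$f(y)=\sum_{|T|\le d}(\Delta_Tf)\,\psi_T(y)\qquad\text{for all }y\in\mathcal Y.$$
*Each $\Delta_Tf$ depends only on the values of $f$ on $\mathcal Y$.*

*Proof.* By genericity, small moves from $z_T$ realize every labeling that appears in (4). This proves the last claim.

We next show that $\Delta_T\psi_U=\mathbf 1[T=U]$ for $|T|,|U|\le d$. The case $T=U$ is immediate. If $T\not\subseteq U$, then $\psi_U$ ignores a coordinate in $T$, and the alternating sum vanishes.

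Suppose that $T\subsetneq U$. Genericity gives $z_U\ne z_T$, and minimality of $\|z_T\|$ gives $\langle z_T,z_U-z_T\rangle=0$. Hence
$$\sum_{j\in U}\lambda_j^Us_j(z_T)=\langle z_U,z_T-z_U\rangle=-\|z_U-z_T\|^2<0.$$
Some $j\in U\setminus T$ therefore has $\lambda_j^Us_j(z_T)<0$, which means that $y(z_T)_j\ne v_{U,j}$. So $\psi_U$ vanishes on every labeling in (4).

It follows that the $\binom K{\le d}$ functions $\psi_U$ are linearly independent on $\mathcal Y$. By (F1), they form a basis of the functions on $\mathcal Y$. Applying $\Delta_T$ to an expansion in this basis identifies its coefficients. ∎

The table is unknown, so we must also control $Q_x$ outside $\mathcal Y$. Let $V(y)=\sum_{|T|=m}\psi_T(y)$ count the impossible patterns in $y$.

**Lemma 2.** *For every $y\in\{0,1\}^K$,*
$$0\le Q_x(y)-f_x(y)\le2^{d+1}V(y).$$

*Proof.* Fix $y$ and define the linear functional
$$\Lambda(f)=\sum_{|T|\le d}(\Delta_Tf)\psi_T(y)-f(y).$$
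It depends only on the values of $f$ on $\mathcal Y\cup\{y\}$. Since $Q_x(y)-f_x(y)=\Lambda(f_x)+2^dV(y)$, it suffices to prove that $|\Lambda(f_x)|\le2^dV(y)$.

Suppose that $f$ depends only on the coordinates in $U$. Then only sets $T\subseteq U$ contribute to $\Lambda(f)$. By Lemma 1, $\Lambda(f)=0$ whenever $y_U$ extends to a member of $\mathcal Y$. Such an extension always exists if $|U|\le d$. If $|U|=m$, Lemma 1 applied to the scores in $U$ shows that $v_U$ is the only pattern with no extension.

Now let $|U|=m$ and $y_U=v_U$. The function $\psi_U$ vanishes on $\mathcal Y$, so $\Lambda(\psi_U)=-1$. The indicators of two adjacent patterns on $U$ sum to a function of $d$ coordinates, on which $\Lambda$ vanishes. Thus $\Lambda$ equals $\pm1$ on the indicator of every pattern on $U$.

Finally, add one dimension. The scores
$$s_j^*(a,t)=s_j(a)+t(2y_j-1)$$
on $\mathbb R^{d+1}$ realize $\mathcal Y$ at $t=0$ and realize $y$ for large $t$. Make them generic and apply Lemma 1 in dimension $m$. This gives
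$$f_x=\sum_{|U|\le m}(\Delta_U^*f_x)\,\psi_U^*\quad\text{on }\mathcal Y\cup\{y\},$$
where $\psi_U^*$ is the indicator of a pattern on $U$. Since $f_x\in[0,1]$, we have $|\Delta_U^*f_x|\le2^d$. By the preceding paragraphs, $\Lambda(\psi_U^*)$ is $\pm1$ for exactly $V(y)$ sets $U$ and is zero for the others. The bound follows. ∎

Let $\operatorname{mis}_B(S)$ be the probability that no member of $\mathcal C_B$ agrees with $S$ on $m$ items drawn independently from $p$. Put
$$R=(4eK/m)^m.$$

**Theorem 1.** *Let $\ell_g\in[0,1]$, and let $\tau_S\in[\tau_0,1-\tau_0]$ be known. For every table $B$, the loss (6) uses $d+1$ positives, satisfies $|\widehat L_{g,B}|\le R$, and obeys*
$$0\le\mathbb E[\widehat L_{g,B}\mid S]-L_g(S)\le R\operatorname{mis}_B(S).\tag{7}$$
*In particular, it is exactly unbiased when $S\in\mathcal C_B$.*

*Proof.* For any function $\phi$ of the list,
$$\mathbb E\Big[\phi(x)\prod_{j\in A}\mathbf 1_S(x_j)\Big]=\tau_S^{|A|}\,\mathbb E\,\phi(x^A).$$
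Therefore $\mathbb E[\widehat L_{g,B}\mid S]=\mathbb E\,Q_x(y_S(x))/\kappa(\tau_S)$.

A pattern that is impossible after the perturbation was impossible before it. Hence $\mathbb E\,V(y_S(x))\le\binom Km\operatorname{mis}_B(S)$. By Lemma 2 and (3), the bias lies between $0$ and $2^{d+2}\binom Km\operatorname{mis}_B(S)$, which gives (7).

For the range, each $T$ contributes at most $2^m$ terms of size at most $2^d$, and $1/\kappa\le2$. Thus $|\widehat L_{g,B}|\le4^m\binom K{\le m}\le R$. ∎

These expectations are finite sums. If $\ell_g$ is differentiable in the parameters of $g$ and $S\in\mathcal C_B$, the gradient of (6) is therefore unbiased for the supervised gradient.

By (7), a wrong table can only raise the mean of the corrected loss. This allows us to learn the table by minimization. Choose one table for each distinct family $\mathcal C_B$, and call the resulting finite collection $\mathcal B$.

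**Theorem 2.** *Under the assumptions of Theorem 1, let $\mathcal G$ be a finite class of recommenders. Let $(\hat g,\hat B)$ minimize the average of (6) over $n$ users on $\mathcal G\times\mathcal B$. With probability at least $1-\delta$,*
$$L_{\hat g}(\pi)-\min_{g\in\mathcal G}L_g(\pi)\le CR\sqrt{\frac{d^2I\log(I+d)+\log(|\mathcal G|/\delta)}n}+R\min_B\mathbb E_\pi\operatorname{mis}_B(S),$$
*where $C$ is an absolute constant. The last term is zero if $\pi$ is $d$-factorizable.*

*Proof.* Consider the vectors $(b_i,\beta_i)$ together with the standard basis of $\mathbb R^m$. The signs of their $m\times m$ minors determine their oriented matroid, and hence $\mathcal C_B$. The minors are at most $(I+m)^m$ polynomials of degree at most $m$ in $Im$ variables. Any $r$ polynomials of degree at most $k$ in $v$ variables have at most $(Ckr)^v$ sign patterns [10]. Thus $\log|\mathcal B|\le Cd^2I\log(I+d)$.

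By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical average is within
$$\epsilon=R\sqrt{2\log(2|\mathcal G||\mathcal B|/\delta)/n}$$
of its mean $\bar L_{g,B}$. On this event,
$$L_{\hat g}(\pi)\le\bar L_{\hat g,\hat B}\le\min_{g,B}\bar L_{g,B}+2\epsilon,$$
where the first step uses the left inequality in (7). The right inequality in (7) completes the proof. ∎

**Corollary 1.** *Suppose that $h_g\ge h_0$ for a common $h_0\in(0,1)$. Then Theorems 1 and 2 hold for the DPL target (2), with a randomized version of (6). The range $R$ is replaced by a constant that depends only on $d,\tau_0,h_0$ and the history length.*

*Proof.* Expanding the logarithm gives $L_g^{\rm dpl}=\sum_{N\ge1}\alpha_NL_{g,N}$, where $\alpha_N=(1-h_0)^N/N$. Here $L_{g,N}$ is (1) for the loss
$$\prod_{j=1}^N\frac{1-h_g(x^+,x_j^-)}{1-h_0}\in[0,1].$$
Its range bound $R_N$ grows polynomially in $N$, so $R'=\sum_N\alpha_NR_N$ is finite. Draw $N$ with probability $\alpha_NR_N/R'$, and return the corresponding loss (6) multiplied by $R'/R_N$. The result is bounded by $R'$ and satisfies (7) with $R'$. The proof of Theorem 2 uses only these two properties. ∎

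In the notation of [3], this correction uses $M=d$ extra positives.

### B. Recovery without class priors

We now remove the factorization, the known priors and the known item distribution. Let $\mathcal M(d,\tau_0)$ consist of the pairs $(p,\pi)$ such that $\pi$ has dimension at most $d$ and $p(S)\ge\tau_0$ on its support. Let $\Pi$ be the law of $p_S^+$ when $S\sim\pi$. It determines $\pi$, because $S$ is the support of $p_S^+$. We measure error by
$$W(\Pi,\Pi')=\inf_{\text{couplings}}\mathbb E\,{\rm TV}\big(p_S^+,p_{S'}'^{+}\big).$$
When $p=p'$, direct computation gives
$$\tfrac12p(S\triangle S')\le{\rm TV}(p_S^+,p_{S'}^+)\le p(S\triangle S')/\tau_0.\tag{8}$$

In this subsection, constants $C$ depend only on $d$ and $\tau_0$. Exponents $c,\gamma>0$ depend only on $d$. Their values may change between occurrences.

Unknown priors enter through the tilted measure $\mu(S)=\pi(S)/p(S)^m$. Its total mass lies between $1$ and $\tau_0^{-m}$, and
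$$P_m(x)=\mu(S\ni x_1,\dots,x_m)\prod_{j=1}^mp(x_j).\tag{9}$$
Summing out one item changes the tilt, whereas repeating an item does not. We therefore need (9) at tuples with repeated entries. Such tuples are rarely observed in a large catalog, but the next lemma controls them through similar items.

**Lemma 3.** *Let $(p,\pi),(p',\pi')\in\mathcal M(d,\tau_0)$ satisfy ${\rm TV}(P_m,P_m')\le\delta$, where $0<\delta\le1$. Put $q=(p+p')/2$, and let $F,F'$ be the densities of $P_m,P_m'$ with respect to $q^{\otimes m}$. With $\eta=\delta^c$, there is a set $Z\subseteq\mathcal I$ such that $q(Z)\ge1-\eta$ and $|F-F'|\le C\eta$ at every point of $Z^m$.*

*Proof.* Let $w=p/q$, so that $p'/q=2-w$. By (9), both densities are bounded by a constant, so we may assume that $\eta\le1/2$.

Take the common refinement of the partitions from (F3) for $\pi$ and $\pi'$ and of the level sets of $\lfloor w/\eta\rfloor$. It has $J\le\eta^{-c_1}$ groups, where $c_1$ depends only on $d$. By (9), both densities vary by at most $C\eta$ on each product of groups.

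Let $Z$ be the union of the groups with $q$-mass at least $\eta/J$. Then $q(Z)\ge1-\eta$. On a product of these groups, the average of $|F-F'|$ is at most $2\delta(J/\eta)^m$. This is at most $2\eta$ when $c=1/(m(c_1+1)+1)$. ∎

The next lemma passes from short labeled lists to long ones. For a signed measure $\nu$ on subsets of $\mathcal I$, put
$$D_k(\nu)=\mathbb E_{x\sim p^{\otimes k}}\sum_{y\in\{0,1\}^k}\big|\nu(S:y_S(x)=y)\big|.$$

**Lemma 4.** *Let $\mu,\mu'$ be finite nonnegative measures on subsets of $\mathcal I$. If the support of $\mu$ has VC dimension at most $d$, then for all $K\ge m$,*
$$D_K(\mu-\mu')\le CK^{3d+1}D_m(\mu-\mu').$$
*No dimension assumption is made on $\mu'$.*

*Proof.* First let $\nu$ be a signed measure on $\{0,1\}^K$ whose support has VC dimension at most $d$. Let $t_k$ be the average $\ell_1$ norm of its marginals on $k$ coordinates. We claim that
$$\|\nu\|_1=t_K\le CK^{2d}t_m.\tag{10}$$

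Consider one marginal $\xi$ on $k$ coordinates, and let $\xi_{-j}$ be obtained by summing out coordinate $j$. Then
$$\sum_{j=1}^k\big(\|\xi\|_1-\|\xi_{-j}\|_1\big)\le2\sum_{\{y,y'\}\text{ adjacent}}\min\{|\xi(y)|,|\xi(y')|\}\le2d\|\xi\|_1.$$
The last step applies (F2) to each level set of $|\xi|$ and integrates over the level. Thus $t_k\le\frac k{k-2d}t_{k-1}$ for $k>2d$.

For $m<k\le2d$, the marginal $\xi$ vanishes at some vertex. A shortest path from that vertex to any $y$ gives $|\xi(y)|\le\sum_j\|\xi_{-j}\|_1$. Hence $t_k\le k2^kt_{k-1}$. Multiplying these inequalities proves (10).

Now fix $x\in\mathcal I^K$ and push $\mu,\mu'$ forward to $\{0,1\}^K$. Let $\epsilon$ be the average norm of the $m$-coordinate marginals of their difference. On each set of $m$ coordinates, choose a pattern of $\mu$-mass zero. Let $\mathcal Y_0$ consist of the labelings that avoid all the chosen patterns.

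The class $\mathcal Y_0$ has VC dimension at most $d$ and carries $\mu$. Its complement has $\mu'$-mass at most $\binom Km\epsilon$. Applying (10) to $\mu-\mu'|_{\mathcal Y_0}$ gives
$$\|\mu-\mu'\|_1\le CK^{2d}\Big(1+\tbinom Km\Big)\epsilon+\tbinom Km\epsilon.$$
Averaging over $x$ proves the lemma. ∎

**Theorem 3.** *Let $d\ge2$ and $\tau_0>0$. There are constants $C=C(d,\tau_0)$ and $\gamma=\gamma(d)\in(0,1]$ such that the following hold for every catalog.*

*(a) Any two members of $\mathcal M(d,\tau_0)$ satisfy*
$$W(\Pi,\Pi')\le C\,{\rm TV}(P_{d+1},P'_{d+1})^\gamma.$$
*In particular, $P_{d+1}=P'_{d+1}$ implies $\pi=\pi'$.*

*(b) There is an estimator that is given only $d$, $\tau_0$ and $d+1$ positives from each of $n$ users, and that satisfies*
$$\mathbb E\,W(\widehat\Pi,\Pi)\le C(I/n)^\gamma\qquad\text{for all }(p,\pi)\in\mathcal M(d,\tau_0).$$

*Proof of (a).* Let $\delta>0$ be any upper bound on ${\rm TV}(P_m,P_m')$. We may assume that $\delta$ is small, since $W\le1$.

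*Step 1: reduction to a common item distribution.* Take $q,Z,\eta$ from Lemma 3, and put $w=p/q$ and $w'=2-w$. For $x,x'\in Z$, set
$$F_1=F(x,\dots,x,x'),\qquad F_2=F(x,\dots,x,x',x'),$$
and define $F_1',F_2'$ in the same way. Both tuples contain $x$ and $x'$, because $m\ge3$. Equation (9) gives $w'(x')F_1'-w'(x)F_2'=0$ and
$$w'(x')F_1-w'(x)F_2=2w(x)^{m-2}w(x')\,\mu(S\ni x,x')\,\big(w(x)-w(x')\big).$$
By Lemma 3, the last expression is at most $C\eta$ in absolute value.

Put $\theta=\eta^{1/m}$ and $Z_1=\{x\in Z:w(x)\ge\theta\}$. Since $\pi\le\mu$,
$$\pi(S\ni x,x')\,|w(x)-w(x')|\le C\theta\qquad\text{for }x,x'\in Z_1.\tag{11}$$
Let $S^*=S\cap Z_1$. For small $\delta$ we have $p(\mathcal I\setminus Z_1)\le2\eta+\theta\le\tau_0/2$. Therefore $p(S^*)\ge\tau_0/2$ and $q(S^*)\ge\tau_0/4$. Moreover, $p(\cdot\mid S^*)$ is within $C\theta$ of $p_S^+$ in TV, and
$$\|p(\cdot\mid S^*)-q(\cdot\mid S^*)\|_1\le\frac{\sum_{x,x'\in S^*}q(x)q(x')|w(x)-w(x')|}{p(S^*)\,q(S^*)}.$$
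By (11), the right side has expectation at most $C\theta$.

Replace $(p,\pi)$ by $q$ and the law of $S^*$. The new pair belongs to $\mathcal M(d,\tau_0/4)$. The replacement moves $\Pi$ by at most $C\theta$ in $W$, and $P_m$ by at most $C\theta$ in TV. Make the symmetric replacement for $(p',\pi')$. Since $\theta$ is a power of $\delta$, it remains to prove (a) when $p=p'$.

*Step 2: removal of the priors.* Assume that $p=p'$, and apply Lemma 3 again. Tuples with repeated entries give
$$|\mu(S\supseteq A)-\mu'(S\supseteq A)|\le C\eta\tag{12}$$
for every nonempty $A\subseteq Z$ with $|A|\le m$.

By symmetry, assume that the total mass of $\mu$ is at least that of $\mu'$. Add the difference to $\mu'$ as an atom at the empty set. Then (12) also holds for $A=\emptyset$. Inclusion–exclusion now controls every label pattern on every tuple in $Z^m$. The other tuples have probability at most $m\eta$, so
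$$D_m(\mu-\mu')\le C\eta.$$
The new atom may raise the dimension of $\mu'$, which Lemma 4 permits.

To undo the tilt, require $m$ additional random items to be positive. This multiplies $\mu(S)$ and $\mu'(S)$ by $p(S)^m$ and removes the new atom. For every $K\ge1$, Lemma 4 therefore gives
$$D_K(\pi-\pi')\le D_{K+m}(\mu-\mu')\le CK^{3d+1}\eta.$$

*Step 3: coupling.* Draw $x\sim p^{\otimes K}$. Given $x$, couple $S\sim\pi$ and $S'\sim\pi'$ so that their labels on $x$ agree with the largest possible probability. They disagree with overall probability $D_K(\pi-\pi')/2$.

When they agree, the sample misses $S\triangle S'$. By (F1), these symmetric differences have at most $(k+1)^{2d}$ traces on $k$ items. Facts (F4) and (8) now give
$$W(\Pi,\Pi')\le C\big(K^{3d+1}\eta+K^{-1/3}\big).$$
Taking $K=\lceil\eta^{-1/(3d+2)}\rceil$ proves (a).

*Proof of (b).* We cover the possible laws $P_m$ using (9). Let $0<\eta\le1/2$. The distributions $p$ have an $\ell_1$ cover of radius $\eta$ and size at most $(3/\eta)^I$.

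By (F3), the factor $\mu(S\ni x_1,\dots,x_m)$ is uniformly within $C\eta$ of a function that is constant on products of $J\le\eta^{-c}$ groups and takes values in $\eta\mathbb Z\cap[0,\tau_0^{-m}]$. There are at most $J^I(C/\eta)^{J^m}$ such functions.

The laws $P_m$ therefore have a TV cover of radius $C\eta$ whose size has logarithm at most $CI\eta^{-c_2}$, with $c_2$ depending only on $d$. After doubling the radius, the centers can be taken from $\mathcal M(d,\tau_0)$. Fact (F5) selects a center with
$$\mathbb E\,{\rm TV}(\widehat P_m,P_m)\le C\eta+C\sqrt{I\eta^{-c_2}/n}.$$
Take $\eta=(I/n)^{1/(c_2+2)}$. The claim is trivial if this exceeds $1/2$. Otherwise, part (a) and Jensen's inequality prove it, after decreasing $\gamma$. ∎

**Corollary 2.** *In the setting of Theorem 3, suppose that $p$ is known and that the unknown priors lie in $[\tau_0,1-\tau_0]$. There is an estimate $\hat\pi$ such that, for all $H$ and $N$,*
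$$\mathbb E\sup_{\ell_g}|L_g(\hat\pi)-L_g(\pi)|\le C(H+N)(I/n)^\gamma.$$
*The supremum is over all $[0,1]$-valued losses with $H$ positives and $N$ negatives.*

*Proof.* Apply the estimator of Theorem 3(b) to the subfamily with this $p$ and these prior bounds. Coupling the items one at a time gives $|L_g(S)-L_g(S')|\le(H+N)p(S\triangle S')/\tau_0$. Now use (8). ∎

Thus any recommender can be trained on fully labeled synthetic users drawn from $\hat\pi$. When $p$ is known, the search over a cover can be replaced by a weak regularity procedure in the style of Frieze and Kannan [11].

**Theorem 4.** *Fix $d\ge2$, $\tau_0>0$ and $\varepsilon>0$, and suppose that $p$ is known. There is a polynomial-time algorithm that uses $d+1$ positives from each of $O(I)$ users. For every $(p,\pi)\in\mathcal M(d,\tau_0)$, it achieves $W(\widehat\Pi,\Pi)\le\varepsilon$ with probability at least $0.9$.*

*Proof.* Norms and inner products are taken with respect to $p$. For a partition $\mathcal P$ of the catalog, let $E_{\mathcal P}$ denote averaging within its groups. Put $f_S=\mathbf 1_S/\tau_S$ and $r_S=f_S-E_{\mathcal P}f_S$. For $u,v\in[-1,1]^{\mathcal I}$, define
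$$\Phi(u,v)=\mathbb E_\pi\langle r_S,u\rangle\langle r_S,v\rangle=\mathbb E_{P_2}\big[(u-E_{\mathcal P}u)(x_1)\,(v-E_{\mathcal P}v)(x_2)\big].$$
Fix $\alpha>0$. Apply Hoeffding's inequality to the $4^I$ pairs of sign vectors. By bilinearity, $O(I/\alpha^2)$ users estimate $\Phi$ within $\alpha$ for all $\mathcal P,u,v$ simultaneously, with probability at least $0.95$.

Start from the trivial partition. The polynomial-time algorithm of Alon and Naor [12] finds sign vectors that attain a fixed positive fraction of the maximum of a bilinear form. Apply it to the empirical $\Phi$. If the value exceeds $2\alpha$, refine $\mathcal P$ by the two sign vectors and repeat.

By Cauchy–Schwarz, each refinement raises $\mathbb E_\pi\|E_{\mathcal P}f_S\|_2^2$ by at least $\Phi(u,v)>\alpha$. This quantity is at most $1/\tau_0$. The procedure therefore stops with at most $4^{1/(\tau_0\alpha)}$ groups, and with $\Phi\le C\alpha$ everywhere.

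Let $\mathcal P_0$ be the partition from (F3) at accuracy $\eta$. It satisfies $\mathbb E_\pi\|f_S-E_{\mathcal P_0}f_S\|_1\le\eta/\tau_0$. Hence
$$\mathbb E_\pi\|r_S\|_2^2=\mathbb E_\pi\langle r_S,f_S\rangle\le C\eta+C\sum_{G\in\mathcal P_0}\mathbb E_\pi|\langle r_S,\mathbf 1_G\rangle|\le C\eta+C\eta^{-c}\sqrt\alpha.$$
Choose $\alpha=\eta^{2c+2}$, so that this is at most $C\eta$.

Draw one representative from each group of $\mathcal P$ according to $p$. Let $S^*$ be the union of the groups whose representatives lie in $S$. The expected value of $p(S\triangle S^*)$ is $2\tau_S^2\|r_S\|_2^2$. So some choice of representatives has $\mathbb E_\pi p(S\triangle S^*)\le C\eta$.

The sets $S^*$ have VC dimension at most $d$. Those with mass below $\tau_0/2$ have total probability at most $C\eta$, and we condition on their absence. We obtain a population in $\mathcal M(d,\tau_0/2)$ that is supported on unions of groups and whose $P_m$ is within $C\eta$ of the truth.

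A constant number of fresh users estimates the joint law of the groups of $m$ positives within $\eta$, with probability at least $0.95$. Enumerate the families of unions of groups that have VC dimension at most $d$ and masses at least $\tau_0/2$. Their number is bounded by a constant. For each family, fit the mixture weights in $\ell_1$ by linear programming, and return the best fit.

For two populations supported on unions of groups, the TV distance between their laws $P_m$ is the same at the group level and at the item level. The output therefore has $P_m$ within $C\eta$ of the truth. For sufficiently small $\eta$, Theorem 3(a) gives $W\le\varepsilon$. ∎

### C. Lower bounds

**Theorem 5.** *The following statements hold even when $p$ is known and every class prior is known to be $1/2$.*

*(a) There are two distinct $d$-factorizable populations with the same $P_d$. There are also two recommenders such that every rule choosing between them from $d$ positives per user has expected excess DPL risk bounded away from zero on one of these populations, uniformly in $n$.*

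*(b) For each $N\ge m$, there are a table $B$ and a loss in $[0,1]$ with $N$ negatives for which the following holds. Suppose that an estimator uses $m$ positives and any number of unlabeled items, has mean at least $L_g(S)$ whenever $\tau_S=1/2$, and is unbiased for such $S$ in $\mathcal C_B$. Then its supremum norm is at least $\frac12\big(N/(e^2m)\big)^m$.*

*(c) If $I$ is even and $n\le I/(4m)$, every estimator using $m$ positives per user has $\mathbb E\,W(\widehat\Pi,\Pi)\ge1/4$ for some population of dimension zero.*

*Proof.* Take items $(j,0)$ and $(j,1)$ for $j\le m$, each of mass $\rho/(2m)$. If $\rho<1$, add two filler items, each of mass $(1-\rho)/2$. For $y\in\{0,1\}^m$, let $S_y$ contain the items $(j,y_j)$ and the first filler. Let $\pi_0$ and $\pi_1$ be uniform over the $y$ of even and odd parity, respectively.

The functions $a_1,\dots,a_d$ and $1-\sum_{j\le d}a_j$ realize every strict sign pattern except the all-negative one. Assign them to the items $(j,1)$, their negatives to the items $(j,0)$, and the constants $\pm1$ to the fillers. This shows that $\pi_1$ is $d$-factorizable. Exchanging $(1,0)$ and $(1,1)$ does the same for $\pi_0$.

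*(a)* Take $\rho=1$. Any $d$ coordinates of $y$ are uniform under both populations, so their laws $P_d$ coincide.

Let $g_0$ give $(j,0)$ the score $0$ and $(j,1)$ the score $\sigma^{-1}((1+t)/2)$, where $0<t<1$. With $r=\|y\|_1/m$,
$$\begin{aligned}L_{g_0}^{\rm dpl}(S_y)&=\log2-r\log(1+tr)-(1-r)\log\big(1-t(1-r)\big)\\&=\log2+\sum_{k\ge1}\frac{t^k}k\Big[(-1)^kr^{k+1}+(1-r)^{k+1}\Big].\end{aligned}$$
The bracket has degree exactly $k$ in $r$. The difference between expectations under $\pi_0$ and $\pi_1$ is a nonzero multiple of the $m$-th finite difference in $r$. It annihilates the terms with $k<m$ but not the term with $k=m$. The two risks therefore differ for small $t>0$.

Let $g_1$ be $g_0$ with $(1,0)$ and $(1,1)$ exchanged. Its two risks are those of $g_0$ in reverse order. The better recommender thus depends on the population, while the law of the data does not. Every rule loses at least half the gap on one population.

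*(b)* Take $\rho=m/N$, and let $B$ realize $\pi_0$. A positive or a negative falls in a given pair with probability $1/N$. Let the loss be 1 if the $N$ negatives meet all $m$ pairs and reveal that $y$ is odd, and 0 otherwise. Its risk under $\pi_0$ is zero. Its risk under $\pi_1$ is at least the probability of meeting every pair exactly once, which is
$$\frac{N!}{(N-m)!\,N^m}\Big(1-\frac mN\Big)^{N-m}\ge e^{-2m}.$$
The means of the estimator under the two populations must differ by at least this amount.

The two laws $P_m$ differ only on tuples that meet all the pairs. Their TV distance is therefore at most $m!/N^m\le(m/N)^m$. A difference of means is at most twice the supremum norm times the TV distance, which proves (b).

*(c)* Use $I/2$ pairs, uniform $p$, and a population concentrated on one uniformly random set $S_y$. At least $I/4$ pairs are unobserved. Given the data, each item in such a pair has $p_{S_y}^+$-mass $0$ or $2/I$ with equal probability. Each unobserved pair therefore contributes at least $1/I$ to the expected TV error of any proposed distribution. Averaging over $\widehat\Pi$ proves (c). ∎

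For $H=1$ and $\tau_0=1/2$, part (b) matches the range in Theorem 1 up to a factor $C^d$, with $C$ absolute.

## V. Related Work

### A. Collaborative filtering and contrastive learning

BPR [1] treats unobserved items as negatives. Rewriting a negative expectation through positive and unlabeled data goes back to positive-unlabeled classification [13]. DCL [2], DPL [3] and the recent loss of Yin et al. [14] apply this rewriting to contrastive and ranking objectives. It is exact for objectives that are linear in the negative distribution, and it is also the last step of (6).

For $N$ negatives, the exact expansion in [2] uses at least $N$ positives. Its coefficients have absolute sum $((1+\tau)/(1-\tau))^N$. These earlier methods make no dimension assumption. Under such an assumption, Theorems 1 and 2 remove the bias with a number of positives independent of $N$ and a range polynomial in $N$.

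### B. Learning populations from short samples

Mixtures of $k$ arbitrary distributions need $2k-1$ observations per group for identification [15], [16]. For unrestricted mixtures of coins, $m$ tosses per coin leave a worst-case Wasserstein error of order $1/m$, however many coins are observed [17]. Theorem 3 has neither a dependence on the number of user types nor an error floor. The reason is that its components are restrictions of one distribution to a family of bounded VC dimension.

The closest earlier result is due to Yang, Hanneke and Carbonell [18], [19]. They showed that a prior over a known class of VC dimension $d$ is identified by $d$ labeled examples per task, and they obtained rates for smooth priors. The idea of reducing long label patterns to short ones, which underlies Lemma 4, is theirs. In Theorem 3, the class and the item distribution are unknown, no negative labels are observed, and each user carries an unknown normalization $\tau_S$. Theorem 5(a) shows that $d$ observations no longer suffice when the class is unknown.

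### C. Interpolation on arrangements

Varchenko and Gelfand [20] showed that functions on the chambers of an arrangement in $\mathbb R^d$ are polynomials of degree at most $d$ in the halfspace indicators. Agapito and Godinho [9] gave signed decompositions of simple polytopes based on orthogonal projections, and Lemma 1 is a formula of that type. The additional ingredient here is Lemma 2. It bounds the interpolation error on every labeling by the number of impossible $(d+1)$-patterns, which makes it possible to learn the arrangement.

## VI. Conclusion

For fixed liked sets of dimension $d\ge2$, sampled through a common item distribution, $d+1$ positives per user determine the population of preferences, and $d$ positives do not. For matrix factorization with known priors bounded away from 0 and 1, the same number of positives gives an exact correction of every bounded listwise loss.

Three questions remain open. We have not found the best exponent in Theorem 3, although the example in Theorem 5(b) shows that it is at most $1/(d+1)$. We do not know whether the joint objective of Theorem 2 can be minimized efficiently. Finally, our results do not cover item exposure that varies between users.
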